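\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\Wa}{\mathcal W_1}
\newcommand{\TV}{d_{\mathrm{TV}}}
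\newcommand{\one}{\mathbf 1}
\newcommand{\bY}{\bar Y}
\newcommand{\us}{\underline s}
\newcommand{\xs}{x^\star}

\title{Exact convergence rates of Langevin-Simulated Annealing algorithms with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Langevin-Simulated Annealing equation with multiplicative noise and schedule $a(t)=A\log^{-1/2}(t+e)$, together with its Euler scheme with noisy gradients. Bras and Pag\`es proved that, for $\alpha<1$ and $A$ large enough, both stay within $L^1$-Wasserstein distance $O(t^{-\alpha})$ of the instantaneous Gibbs measure. We determine the true rate for every $A$ above the critical value of annealing. For the diffusion it is $t^{-\kappa+o(1)}$, where $\kappa=1-2\Lambda/A^2$ and $\Lambda$ is an explicit constant of the energy landscape. The lower bound requires a condition which is automatic when the global minimizer is unique. The scheme adds at most the current step times a power of $\log t$, for steps of any polynomial decay. For non-degenerate potentials we give equivalents of both errors with explicit constants. With noisy gradients, the best power-law steps are then $\gamma_n\asymp n^{-\kappa/(1+\kappa)}$, which are not square summable.
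\end{abstract}

\textbf{\textit{MSC Classification--}} 62L20, 65C30, 60H35, 60J60

\section{Introduction}

Langevin-Simulated Annealing looks for the global minimum of a potential $V:\R^d\to\R$ by running a noisy gradient descent whose noise is slowly switched off. With a position-dependent preconditioner $S=\sigma\sigma^\top$, the dynamics is
\begin{equation}\label{eq:Y}
dY_t=b_{a(t)}(Y_t)dt+a(t)\sigma(Y_t)dW_t,\qquad b_a=-S\nabla V+\frac{a^2}2\Upsilon,\qquad a(t)=\frac A{\sqrt{\log(t+e)}},
\end{equation}
where $\Upsilon_i=\sum_j\partial_jS_{ij}$. For a frozen value of $a$, the Gibbs measure $\nu_a\propto e^{-2V/a^2}dx$ is invariant.\footnote{The correction term is printed as $a^2\Upsilon$ in the arXiv versions of \cite{BP1,BP2}. The invariance of $\nu_a$, on which these papers rely, requires $a^2\Upsilon/2$; see \eqref{eq:L}.} We ask how far the law of $Y_t$, or of its discretization, lags behind $\nu_{a(t)}$.

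In the additive case, convergence goes back to \cite{CHS} for the diffusion and to \cite{GM} for the algorithm. The critical cooling constant is given by $A^2=2E^\star$, where $E^\star$ is the critical depth of $V$ \cite{HKS,Miclo,FT}. Entropy methods bound the total variation distance to $\nu_{a(t)}$ by $t^{-(1-2E^\star/A^2)/2+o(1)}$; see \cite{TZ}, which also treats steps $n^{-\eta}$ with $\eta>1/2$. Recently \cite{WZ} obtained, for degenerate minima, equivalents of the occupation probabilities of the global wells and exact tail exponents for $V(Y_t)$.

The multiplicative case is due to Bras and Pag\`es \cite{BP1}. They assume uniform convexity at infinity and square summable steps. Given $\alpha<1$, they obtain the Wasserstein rate $t^{-\alpha}$ for the diffusion and for the scheme, provided $A$ exceeds a threshold that comes from a coupling argument. Total variation is studied in \cite{BP2}. These results are upper bounds, and they do not tell which $A$ produces a given rate.

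\medskip
In this paper we find the rate for every $A^2>2E^\star$, with no convexity assumption. It is governed by a second constant $\Lambda\le E^\star$, which can be guessed as follows. Put $\beta=2/a^2$ and consider a well whose bottom and exit lie at heights $h_1<h_2$ above $\min V$. Its Gibbs mass varies at speed about $t^{-1}e^{-\beta h_1}$, and the process reacts with a delay about $e^{\beta(h_2-h_1)}$. The well should therefore carry an excess mass about $t^{-1}e^{\beta(h_2-2h_1)}$. We prove that the largest value $\Lambda$ of $h_2-2h_1$ does give the exponent. We then compute the leading constants, which is where $\sigma$ enters, and the leading error of the scheme.

\medskip
We do not use the plateaux of \cite{BP1}. After a localization to a torus, as in \cite{FT}, we correct $\nu_{a(t)}$ by the solution of a Poisson equation. This corrector is the usual first term of adiabatic expansions \cite{AFGG,SC}; the task here is to estimate it, and the remainder, while the spectral gap vanishes. For the scheme we start from the weak error decomposition of \cite{TT,PP,BP1}. Summing it by ergodicity would cost the relaxation time, which is a power of $t$. We avoid this loss through an $L^1$ gradient bound which does not involve the barriers. Its proof combines the truncation method of \cite{B6} with the interpolation argument of \cite{Stein}.

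\medskip
Section \ref{sec:main} contains the assumptions and the results, and Section \ref{sec:loc} the localization. Section \ref{sec:const} gathers estimates at constant temperature. The diffusion and the scheme are treated in Sections \ref{sec:Y} and \ref{sec:euler}. The explicit constants are computed in Section \ref{sec:nondeg}.

\bigskip
\textsc{Notations}

The law of $X$ is $[X]$. For a measure $\mu$ we write $\mu(f)=\int f d\mu$, $\mu|f|=\mu(|f|)$ and $\|\mu\|=\sup_{|f|\le1}\mu(f)$. We set $\TV(\mu,\nu)=\|\mu-\nu\|$, and $\Wa(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over $1$-Lipschitz $f$. We write $\osc f=\sup f-\inf f$, $\avg$ for a Lebesgue mean, and $B:B'=\operatorname{tr}(B^\top B')$. Positive constants $c,C$ may change from line to line. They may depend on the data and on fixed parameters such as $\delta$, but not on the time, the temperature or the starting point. A quantity is $O(t^{-\infty})$ if it is $O(t^{-p})$ for every $p$.

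\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

Throughout the paper, $Y_0=x_0\in\R^d$ and
\begin{gather}
V\text{ is $\cC^2$ and coercive},\qquad \|\nabla^2V\|_\infty<\infty,\qquad \liminf_{|x|\to\infty}|\nabla V(x)|/|x|>0,\tag{$\mathcal H_V$}\label{HV}\\
\sigma\text{ is $\cC^2$, bounded and Lipschitz},\qquad S=\sigma\sigma^\top\ge\sigma_0^2I_d\ \text{ for some }\sigma_0>0.\tag{$\mathcal H_\sigma$}
\end{gather}
Given steps $\gamma_n>0$ and $\Gamma_n=\gamma_1+\dots+\gamma_n$, the scheme is defined by $\bY_0=x_0$ and, for $t\in[\Gamma_n,\Gamma_{n+1}]$,
\[
\bY_t=\bY_{\Gamma_n}+(t-\Gamma_n)\big(b_{a(\Gamma_n)}+\zeta_{n+1}\big)(\bY_{\Gamma_n})+a(\Gamma_n)\sigma(\bY_{\Gamma_n})(W_t-W_{\Gamma_n}).
\]
The $\zeta_n$ are i.i.d.\ measurable random fields, independent of $W$. Whenever the scheme is considered we assume
\begin{equation}\tag{$\mathcal H_{\rm sch}$}\label{Hs}
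\begin{gathered}
V,\sigma\text{ are }\cC^3,\qquad \E\zeta_1(x)=0,\qquad \E|\zeta_1(x)|^p\le C_p(1+|x|)^p\ \text{ for all }p\ge1,\\
(\gamma_n)\text{ is non-increasing},\qquad\Gamma_n\to\infty,\qquad\gamma_n=O(n^{-\eta})\ \text{ for some }\eta\in(0,1).
\end{gathered}
\end{equation}
We put $\Sigma(x)=\E[\zeta_1(x)\zeta_1(x)^\top]$. For $t\in[\Gamma_n,\Gamma_{n+1})$ we put $\underline t=\Gamma_n$ and $\gamma(t)=\gamma_{n+1}$, so that $\gamma(t)=O(t^{-\eta/(1-\eta)})$. The hypotheses of \cite[Theorem 2.1]{BP1} imply ours, with $\eta=1/2$.

\medskip
Let $U=V-\min V$ and fix $\xs\in\argmin V$. Let $H(x)$ be the infimum, over continuous paths from $x$ to $\xs$, of the maximum of $U$ along the path. The function $H$ is continuous. Following the gradient flow into a large ball that contains all critical points, we find $K_0$ such that
\begin{equation}\label{eq:K0}
U\le H\le\max(U,K_0).
\end{equation}
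The two landscape constants are
\[
E^\star=\max(H-U),\qquad\Lambda=\max(H-2U).
\]
They do not depend on the choice of $\xs$, and $0\le\Lambda\le E^\star$. If $H(m)>U(m)$, the \emph{well} $\Omega_m$ is the connected component of $\{U<H(m)\}$ containing $m$. For lower bounds only, we use the condition
\begin{equation}\tag{$\mathcal H_\Lambda$}\label{HL}
\Lambda=0,\ \text{ or some maximizer $m$ of $H-2U$ satisfies }\ \liminf_{a\to0}\frac{a^2}2\log|\Cov_{\nu_a}(U,\one_{\Omega_m})|\ge-U(m).
\end{equation}

\begin{remark}\label{rem:HL}
Condition \eqref{HL} holds as soon as a maximizer $m$ of $H-2U$ lies outside $\argmin V$. Indeed, let $\Lambda>0$. Since $H$ is constant on $\Omega_m$, we have $U\ge U(m)>0$ there. The covariance is thus at least $(U(m)-\nu_a(U))\nu_a(\Omega_m)\ge ca^{2d}e^{-2U(m)/a^2}$. In particular \emph{\eqref{HL} holds whenever $\argmin V$ is a point or is connected}, because $H$ then vanishes on $\argmin V$. It fails for an even double well, where the covariance is zero; we claim no lower bound in such a case.
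\end{remark}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $A^2>2E^\star$ and $\kappa=1-2\Lambda/A^2\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item For every $\delta>0$, $x_0\in\R^d$ and $t\ge2$,
\[
\Wa([Y_t],\nu_{a(t)})+\TV([Y_t],\nu_{a(t)})\le C(1+|x_0|)\,t^{-\kappa+\delta}.
\]
Under \eqref{HL}, for every $x_0$, each of the two distances equals $t^{-\kappa+o(1)}$ as $t\to\infty$.
\item Assume \eqref{Hs}. For every $k\ge2$, $x_0\in\R^d$ and $t\ge2$,
\[
\Wa([\bY_t],[Y_t])\le C(1+|x_0|)\big(\gamma(t/2)+t^{-k}\big)\log^{d+4}t.
\]
Hence $\Wa([\bY_t],\nu_{a(t)})\le C(1+|x_0|)t^{-\min(\kappa,\eta/(1-\eta))+\delta}$. Under \eqref{HL}, if $\eta>\kappa/(1+\kappa)$, then
\[
\Wa([\bY_t],\nu_{a(t)})\sim\Wa([Y_t],\nu_{a(t)})=t^{-\kappa+o(1)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With the steps of \cite{BP1}, the rate $t^{-\alpha}$ therefore holds for $Y$ and $\bY$ as soon as
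\[
A^2>2\max\big(E^\star,\Lambda/(1-\alpha)\big).
\]
Under \eqref{HL} it is false when $2E^\star<A^2<2\Lambda/(1-\alpha)$, so if $\Lambda>0$ no single $A$ serves all $\alpha<1$. Moreover, any bound $\Wa(\nu_a,\nu^\star)=O(a^p)$ towards a limit measure $\nu^\star$ passes to $[Y_t]$ and $[\bY_t]$ by the triangle inequality. This extends the other conclusion of \cite[Theorem 2.1]{BP1} to all $A^2>2E^\star$ and all $\eta>0$. The threshold $2E^\star$ is the classical one and cannot be lowered in general \cite{HKS}.
\end{remark}

\subsection{The non-degenerate case}

In this subsection $\argmin V=\{\xs\}$ and $Q:=\nabla^2V(\xs)>0$. Let $S_\star=S(\xs)$ and $Z\sim\mathcal N(0,Q^{-1})$. For a symmetric matrix $B$ set
\[
\cK(B)=\sup\{\Cov(f(Z),Z\cdot BZ):\ f\text{ is $1$-Lipschitz}\}.
\]
This number is positive unless $B=0$. Smooth compactly supported $f$ suffice in the supremum.

\begin{theorem}\label{thm:nondeg}
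Let $A^2>2E^\star$, fix $x_0$ and let $t\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $H<2U$ on $\R^d\setminus\{\xs\}$, then, with $q(z)=z\cdot S_\star^{-1}z$,
\[
\Wa([Y_t],\nu_{a(t)})\sim\frac{A\,\cK(S_\star^{-1})}{4\sqrt2\,t\log^{3/2}t},\qquad
\TV([Y_t],\nu_{a(t)})\sim\frac{\E|q(Z)-\E q(Z)|}{4\,t\log t}.
\]
\item Assume that $\Lambda>0$ and that $H-2U$ has a unique maximizer $m$, with $\nabla^2V(m)>0$. Assume that $\partial\Omega_m$ contains exactly one critical point $x^\dagger$, that it is non-degenerate of index one, and that it lies in the closure of the component $\Omega_\star$ of $\{U<H(m)\}$ containing $\xs$. Let $-\lambda$ be the negative eigenvalue of $(S\nabla^2V)(x^\dagger)$. Then
\begin{gather*}
\Wa([Y_t],\nu_{a(t)})\sim c_V|m-\xs|\,t^{-\kappa},\qquad\TV([Y_t],\nu_{a(t)})\sim2c_V\,t^{-\kappa},\\
c_V=\frac{4\pi U(m)}{\lambda A^2}\,\frac{\sqrt{\det Q\,|\det\nabla^2V(x^\dagger)|}}{\det\nabla^2V(m)}.
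\end{gather*}
\item Assume \eqref{Hs} with $\gamma_n=\gamma_1n^{-\eta}$, and that $\Sigma$ is continuous at $\xs$. Then
\[
\Wa([\bY_t],[Y_t])=\frac{\gamma(t)}{\sqrt2\,a(t)}\big(\cK(Q\Theta Q)+o(1)\big),\qquad\Theta=\int_0^\infty e^{-\tau S_\star Q}\,\Sigma(\xs)\,e^{-\tau QS_\star}d\tau.
\]
\end{enumerate}
\end{theorem}

The matrix $\Theta$ is the inflation of the covariance caused by gradient noise, an effect well known at fixed temperature \cite{VZT}. In (c) we have $\Gamma_n\asymp n^{1-\eta}$ and $\gamma(t)\asymp t^{-\eta/(1-\eta)}$. The two theorems and Remark \ref{rem:HL} thus give the best steps.

\begin{corollary}
In the setting of Theorem \ref{thm:nondeg}(c), let $\Sigma(\xs)\ne0$, $\eta^\star=\kappa/(1+\kappa)$ and $w_n=\Wa([\bY_{\Gamma_n}],\nu_{a(\Gamma_n)})$. Then
\[
w_n\asymp n^{-\eta}\sqrt{\log n}\quad\text{if }\eta<\eta^\star,\qquad w_n=n^{-(1-\eta)\kappa+o(1)}\quad\text{if }\eta>\eta^\star,
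\]
and $w_n\le n^{-\eta^\star+o(1)}$ if $\eta=\eta^\star$. Thus $\eta^\star\le1/2$ is the unique optimal exponent.
\end{corollary}

\section{Localization}\label{sec:loc}

\subsection{Bounds on the potential}

\begin{lemma}\label{lem:loc}
Let $X$ be $Y$ or $\bY$. For $p\ge2$ we have $\|X_t\|_p\le C_p(1+e^{-ct}|x_0|)$. For every $k\ge2$ there is $K$ such that, for $t$ large and $|x_0|\le t^k$,
\[
\Pb\big(U(X_s)>K\text{ for some }s\in[t/2,t]\big)\le t^{-2k}.
\]
For $X=\bY$, $s$ ranges over the grid points and the point $t$.
\end{lemma}

\begin{proof}
We treat $\bY$. Only upper bounds on the steps are used, so we may shorten one step and regard $t$ as a grid point. Let $\Phi=(1+U)^{1/2}$. By \eqref{HV} and $|\nabla U|^2\le2\|\nabla^2V\|_\infty U$, we have $\Phi\asymp1+|x|$, $|\nabla\Phi|\le C$ and
\[
\nabla\Phi\cdot b_a\le C-2c\Phi\quad(a\le A),\qquad\Phi(y+\Delta)\le\Phi(y)+\nabla\Phi(y)\cdot\Delta+C|\Delta|^2/\Phi(y).
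\]
So for large $n$, $\Phi_n=\Phi(\bY_{\Gamma_n})$ satisfies
\[
\Phi_n\le(1-c\gamma_n)\Phi_{n-1}+C\gamma_n+\xi_n+\xi_n'.
\]
Here $\xi_n$, the Brownian part of $\nabla\Phi\cdot\Delta$, is conditionally centered Gaussian with variance at most $Ca(\Gamma_{n-1})^2\gamma_n$. The martingale increment $\xi'_n$ collects the term in $\zeta_n$ and the centered quadratic term, and $\|\xi_n'\|_p\le C_p\gamma_n\|\Phi_{n-1}\|_p$. Let $\Pi_{j,n}=\prod_{j<i\le n}(1-c\gamma_i)$. For $n_0$ large, $\sum_{n_0<j\le n}\gamma_j\Pi_{j,n}\le1/c$ and
\begin{equation}\label{eq:unroll}
\Phi_n\le\Pi_{n_0,n}\Phi_{n_0}+C+\sum_{n_0<j\le n}\Pi_{j,n}\xi_j+\sum_{n_0<j\le n}\Pi_{j,n}\xi_j'.
\end{equation}
By Burkholder's inequality, the $L^p$ norms of the two sums are at most $C_p$ and $C_p(\gamma_{n_0}\sum_j\gamma_j\Pi_{j,n}^2\|\Phi_{j-1}\|_p^2)^{1/2}$. For a fixed large $n_0$, induction gives $\|\Phi_n\|_p\le2\Pi_{n_0,n}^{1/2}\|\Phi_{n_0}\|_p+C_p'$. Since $\|\Phi_n\|_p\le C_p\Phi(x_0)$ for $n\le n_0$, the first claim follows.

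Now use \eqref{eq:unroll} with $\Gamma_{n_0}\in[t/4,t/3]$, so that all moments of $\Phi_j$, $j\ge n_0$, are bounded. Cover $[t/2,t]$ by unit intervals. On one of them, with last index $n'$, we have $\Pi_{j,n}=\Pi_{j,n'}/\Pi_{n,n'}$ and $\Pi_{n,n'}\ge c$. The two sums are thus bounded by constants times the running maxima of two martingales. By the exponential martingale inequality, the first exceeds a level $K'$ with probability at most $2e^{-cK'^2/a(t/4)^2}$. By the inequalities of Doob and Burkholder, the second exceeds $1$ with probability at most $C_p\gamma_{n_0}^{p/2}$. The term $\Pi_{n_0,n}\Phi_{n_0}$ exceeds $1$ with probability $O(t^{-\infty})$. Taking $K'$ and $p$ large, a union bound gives the second claim.

For $Y$, It\^o's formula gives $d\Phi(Y_s)\le(C-c\Phi(Y_s))ds+dN_s$, where $N$ is a martingale with $d\langle N\rangle_s\le Ca(s)^2ds$. The same argument applies, without $\xi'$.
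\end{proof}

\subsection{Reduction to a torus}

Fix $k\ge2$. If $t$ is bounded or $|x_0|>t^k$, the upper bounds of Theorem \ref{thm:main} follow from the moment bound. So let $t$ be large and $|x_0|\le t^k$. Take $K>K_0+1$ as in Lemma \ref{lem:loc}, and so large that $\nu_{a(t)}(U>K)\le t^{-2k}$. Replacing $\sigma$ by $S^{1/2}$ changes neither the law of $Y$ nor that of $\bY$, and we do so.

Choose $R$ with $\{U\le K+2\}\subset B(0,R)$ and let $\T=\R^d/(4R\mathbb Z)^d$. Let $\chi_0$ be smooth and non-decreasing, equal to the identity on $[0,K+1]$ and constant on $[K+2,\infty)$. Let $\chi_1$ be a smooth cutoff supported in $B(0,R)$ and equal to $1$ on $\{U\le K+1\}$. We take on $\T$ the data
\[
\chi_0(U),\qquad\chi_1\sigma+(1-\chi_1)I_d,\qquad\chi_1\zeta_n.
\]
By \eqref{eq:K0}, the new function $H$ is unchanged on $\{U\le K\}$ and equals the new potential elsewhere. Hence $E^\star$, $\Lambda$, the wells and the hypotheses of Theorem \ref{thm:nondeg} are unchanged.

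Start the diffusion on $\T$ at time $t/2$, and the scheme at the first grid point after $t/2$, from the current positions and with the same noises. Outside the event of Lemma \ref{lem:loc}, each agrees with its original and ends in $\{U\le K\}$. The two Gibbs measures agree after conditioning on $\{U\le K\}$, and the two metrics agree on this set. Each conditioning moves a law by $O(t^{-k})$ in $\TV$ and, by the Cauchy--Schwarz inequality, in $\Wa$. So passing to $\T$ changes all the distances of Section \ref{sec:main} by $O(t^{-k})$.

\emph{From now on we work on $\T$} and keep the same letters for the new objects. With $\beta=2/a^2$, the Gibbs measure is $\mu_\beta(dx)=\mu_\beta(x)dx=\mathcal Z_\beta^{-1}e^{-\beta U(x)}dx$. The generator and its Dirichlet form are
\begin{equation}\label{eq:L}
L_\beta g=\beta^{-1}\dv(S\nabla g)-S\nabla U\cdot\nabla g,\qquad\cE_\beta(f,g)=\beta^{-1}\mu_\beta(\nabla f\cdot S\nabla g)=-\mu_\beta(fL_\beta g).
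\end{equation}
We write $\cE_\beta(g)=\cE_\beta(g,g)$. Since $U$ is Lipschitz, for large $\beta$,
\begin{equation}\label{eq:mu}
ce^{-\beta U(x)}\le\mu_\beta(x)\le C\beta^de^{-\beta U(x)},\qquad\mu_\beta(x)\asymp\mu_{\tilde\beta}(y)\ \text{ if }|\beta-\tilde\beta|+\beta|x-y|\le C.
\end{equation}

\section{Langevin equation at constant temperature}\label{sec:const}

In this section $\beta$ is a large parameter, usually omitted from the notation. Variances and covariances are taken under $\mu=\mu_\beta$.

\subsection{Two Poincar\'e inequalities}

Let $O$ be a fixed connected finite union of open balls on which $U\le\ell$. The classical Poincar\'e inequality on $O$ and \eqref{eq:mu} give $\int_O|g-\avg_Og|^2dx\le C\beta e^{\beta\ell}\cE(g)$. Hence, if $\bar g$ is the mean of $g$ for any probability density on $O$ bounded by $C\beta^d$,
\begin{equation}\label{eq:chain}
\int_O|g-\bar g|^2dx\le C\beta^{d+1}e^{\beta\ell}\cE(g).
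\end{equation}
Let $g_\star=\avg_{B(\xs,1/\beta)}g$. The first inequality below is the spectral gap estimate of \cite{HKS}.

\begin{lemma}\label{lem:poinc}
For every $\delta>0$, every compact $F\subset\T$ and every $g\in H^1(\T)$,
\[
\Var(g)\le Ce^{\beta(E^\star+\delta)}\cE(g),\qquad\mu(\one_F|g-g_\star|)^2\le Ce^{\beta(\max_F(H-2U)+\delta)}\cE(g).
\]
\end{lemma}

\begin{proof}
Cover $F$ by finitely many balls $B_i$, centered at points $x_i\in F$, on which $\osc U\le\delta$. Adding small balls along a nearly optimal path from $x_i$ to $\xs$, we get a set $O$ as above which contains $B_i$ and $\xs$, with $\ell=H(x_i)+2\delta$. Thus
\[
\int_{B_i}|g-g_\star|^2dx\le Ce^{\beta(H(x_i)+3\delta)}\cE(g),\qquad\sup_{x\in B_i}\mu(x)\le Ce^{-\beta(U(x_i)-2\delta)}.
\]
The density enters once in $\mu(\one_{B_i}|g-g_\star|^2)$ and twice in $\mu(\one_{B_i}|g-g_\star|)^2$. Sum over $i$, with $F=\T$ for the variance, and rename $\delta$.
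\end{proof}

\subsection{The corrector}

For bounded $f$, let $Gf\in H^1(\T)/\R$ be the solution of $\cE(Gf,g)=\Cov(f,g)$ for all $g\in H^1(\T)$. Both forms depend smoothly on $\beta$, hence so does $Gf$. We put $\varphi=GU$ and define a signed measure of mass zero by
\[
u_\beta=(\varphi-\mu(\varphi))\mu,\qquad\text{that is,}\qquad u_\beta(f)=\Cov(f,\varphi)=\cE(Gf,GU).
\]
For $g\in\cC^2(\T)$ it satisfies
\begin{equation}\label{eq:corr}
u_\beta(L_\beta g)=-\Cov(U,g)=\partial_\beta\mu_\beta(g).
\end{equation}

\begin{proposition}\label{prop:u}
For every $\delta>0$, $\|u_\beta\|+\|\partial_\beta u_\beta\|\le Ce^{\beta(\Lambda+\delta)}$. Under \eqref{HL}, $u_\beta(U)\ge ce^{\beta(\Lambda-\delta)}$.
\end{proposition}

\begin{proof}
Let $|f|\le1$, $\psi=Gf$ and $N=e^{\beta(\Lambda+\delta)}$. By Lemma \ref{lem:poinc},
\[
\cE(\psi)=\Cov(f,\psi)\le\mu|\psi-\mu(\psi)|\le C\sqrt{N\cE(\psi)}.
\]
So $\cE(\psi)$ and $\mu|\psi-\mu(\psi)|$ are at most $CN$. The same holds for $\varphi$, which bounds $\|u_\beta\|$. Next,
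\[
u_\beta(f)=\Cov(f,\varphi)+\Cov(U,\psi)-\cE(\varphi,\psi).
\]
The right-hand side is stationary in $(\varphi,\psi)$, so we may differentiate in $\beta$ with $\varphi$ and $\psi$ held fixed. With $\tilde U=U-\mu(U)$,
\[
\partial_\beta\Cov(f,\varphi)=-\mu\big(\tilde U(f-\mu(f))(\varphi-\mu(\varphi))\big),\qquad\partial_\beta\cE(\varphi,\psi)=-\beta^{-1}\mu\big((\beta^{-1}+\tilde U)\nabla\varphi\cdot S\nabla\psi\big).
\]
These terms are at most $C\mu|\varphi-\mu(\varphi)|$ and $C\sqrt{\cE(\varphi)\cE(\psi)}$ in absolute value, and $\partial_\beta\Cov(U,\psi)$ is bounded like the first. Hence $|\partial_\beta u_\beta(f)|\le CN$.

For the lower bound, the Cauchy--Schwarz inequality gives, for all non-constant $g\in H^1(\T)$,
\[
u_\beta(U)=\cE(\varphi)\ge\Cov(U,g)^2/\cE(g).
\]
If $\Lambda=0$, take $g=U$. Each of the sets $\{U\le1/\beta\}$ and $\{2/\beta\le U\le4/\beta\}$ contains a ball of radius $c/\beta$. So $\Var(U)\ge c\beta^{-2d-2}$, while $\cE(U)\le C$.

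If $\Lambda>0$, let $m$ be given by \eqref{HL} and take the Lipschitz function $g=\one_{\Omega_m}\min(1,(H(m)-U)/\delta)$. Both $\nabla g$ and $g-\one_{\Omega_m}$ vanish on $\{U<H(m)-\delta\}$, and on this set the Gibbs measures of $\T$ and of $\R^d$ are proportional. So $\cE(g)$ and $\Cov(U,g)-\Cov_{\nu_a}(U,\one_{\Omega_m})$ are $O(e^{-\beta(H(m)-2\delta)})$. For small $\delta$ we get $|\Cov(U,g)|\ge ce^{-\beta(U(m)+\delta)}$, and then $u_\beta(U)\ge ce^{\beta(\Lambda-4\delta)}$.
\end{proof}

\subsection{Gradient bounds in $L^1$}

\begin{lemma}\label{lem:ell}
For $g\in\cC^2(\T)$ we have $\mu|\nabla g|\le C\beta^d\mu|Lg|$.
\end{lemma}

\begin{proof}
We may suppose $g$ non-constant. Fix $x$, and subtract a constant so that $\hat g(z)=g(x+z/\beta)$ has median zero on the unit ball. Let $g_v$ be $g$ truncated at $\pm v$. Then $\cE(g_v)=\cE(g_v,g)\le v\mu|Lg|$. By \eqref{eq:mu} and scaling, within the unit ball,
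\[
\int_{|\hat g|<v}|\nabla\hat g|^2dz\le Cvv_0,\qquad v_0:=\beta^{d-1}\mu|Lg|/\mu(x).
\]
Apply to the truncation the Sobolev--Poincar\'e inequality with some exponent $p>2$. It gives $\operatorname{Leb}\{|\hat g|\ge v\}\le C(v_0/v)^{p/2}$. By the Cauchy--Schwarz inequality,
\[
\int_{|\hat g|<v_0}|\nabla\hat g|\le Cv_0,\qquad\int_{v\le|\hat g|<2v}|\nabla\hat g|\le Cv_0(v_0/v)^{(p-2)/4}.
\]
Summing over $v=2^jv_0$, $j\ge0$, yields $\int|\nabla\hat g|\le Cv_0$. This means that $\mu(\one_{B(x,1/\beta)}|\nabla g|)\le C\mu|Lg|$, and $C\beta^d$ such balls cover $\T$.
\end{proof}

\begin{proposition}\label{prop:flux}
Let $P_s=e^{sL}$ and $C_0>0$. For every continuous $f$,
\[
\int_0^{e^{C_0\beta}}\mu|\nabla P_sf|\,ds\le C\beta^{d+2}\mu|f|.
\]
\end{proposition}

\begin{proof}
Let $\mu|f|=1$, so that $\mu|P_sf|\le1$. For $s\le2/\beta$, Lemma \ref{lem:int} with $\rho^2=s/(2\beta)$ and \eqref{eq:mu} give
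\[
\mu|\nabla P_sf|\le C\sqrt{\beta/s},\qquad\|P_{1/\beta}f\|_\infty\le e^{C\beta}.
\]
So the integral over $(0,2/\beta)$ is bounded.

For a measurable $\vartheta$ with $|\vartheta|\le1$, put $F(z)=\mu(\vartheta\,e^{zL}P_{1/\beta}f)$. By the spectral theorem, $F$ is holomorphic and bounded by $e^{C\beta}$ on $\{\operatorname{Re}z>0\}$. It is bounded by $1$ on the positive axis. The three lines theorem gives $|F(e^w)|\le e^{C\beta|\operatorname{Im}w|}$ for $|\operatorname{Im}w|\le1$. Cauchy's estimate on discs of radius $1/\beta$ then gives $|sF'(s)|\le C\beta$ for $s>0$. Taking the supremum over $\vartheta$ and using Lemma \ref{lem:ell},
\[
\mu|\nabla P_{s+1/\beta}f|\le C\beta^d\mu|LP_{s+1/\beta}f|\le C\beta^{d+1}/s.
\]
It remains to integrate over $1/\beta\le s\le e^{C_0\beta}$.
\end{proof}

\section{Decreasing temperature: the diffusion}\label{sec:Y}

Let $\beta(s)=2\log(s+e)/A^2$. In the rest of the paper $t$ is large and
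\[
I=[t/2,t+1],\qquad\beta=\beta(t),\qquad\mu=\mu_\beta,\qquad T=t^\theta,\quad\text{with $\theta\in(2E^\star/A^2,1)$ fixed}.
\]
On $I$ we have $|\beta(s)-\beta|\le C$, $\beta'(s)\asymp1/t$ and $|\beta''(s)|\le C/t^2$. Moreover $e^\beta\asymp t^{2/A^2}$. Let $P_{s,r}f(x)=\E[f(Y_r)\,|\,Y_s=x]$. For continuous $f$ and $s<r$, $g_s=P_{s,r}f$ is a classical solution of $\partial_sg_s+L_{\beta(s)}g_s=0$.

\subsection{Loss of memory}

\begin{lemma}\label{lem:mix}
Let $s\le r$ in $I$ and let $f$ be continuous. Then $\mu|P_{s,r}f|\le C\mu|f|$. If $r-s\ge T$, then $\osc P_{s,r}f\le O(t^{-\infty})\|f\|_\infty$.
\end{lemma}

\begin{proof}
Let $g_s=P_{s,r}f$. If $f\ge0$, the derivative of $\mu_{\beta(s)}(g_s)$ is $-\beta'(s)\Cov_{\mu_{\beta(s)}}(U,g_s)$, which is at most $Ct^{-1}\mu_{\beta(s)}(g_s)$ in absolute value. Gronwall's lemma and \eqref{eq:mu} give the first claim. With Lemma \ref{lem:int} for $\rho=1/\beta$, it implies $\|P_{s,s+1}f\|_\infty\le t^C\mu|f|$.

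Now let $v(s)=\Var_{\mu_{\beta(s)}}(g_s)$ and $\theta'\in(2E^\star/A^2,\theta)$. By Lemma \ref{lem:poinc},
\[
v'(s)\ge2\cE_{\beta(s)}(g_s)-Ct^{-1}v(s)\ge t^{-\theta'}v(s).
\]
If $r-s\ge T$, this gives $v(s+1)\le O(t^{-\infty})\|f\|_\infty^2$. Apply the bound on $P_{s,s+1}$ to $g_{s+1}$ minus its mean.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

We prove the following expansion: for some $c>0$, whatever the law of $Y_{t/2}$,
\begin{equation}\label{eq:exp}
\big\|[Y_t]-\mu-\beta'(t)u_\beta\big\|\le Ct^{-\kappa-c}.
\end{equation}

\begin{proof}
Let $\varrho_s=\mu_{\beta(s)}+\beta'(s)u_{\beta(s)}$. It has mass one, and bounded total variation by Proposition \ref{prop:u}. Let $f$ be smooth with $|f|\le1$, and let $g_s=P_{s,t}f$. We have $\mu_{\beta(s)}(L_{\beta(s)}g_s)=0$, and \eqref{eq:corr} cancels the terms of first order in $\beta'(s)$. Hence
\[
\frac d{ds}\varrho_s(g_s)=\big(\beta''(s)u_{\beta(s)}+\beta'(s)^2(\partial_\beta u)_{\beta(s)}\big)(g_s)=O(t^{-1-\kappa+\delta}).
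\]
By Lemma \ref{lem:mix},
\[
\E f(Y_t)=\E g_{t-T}(Y_{t-T})=\varrho_{t-T}(g_{t-T})+O(t^{-\infty})=\varrho_t(f)+O(t^{\theta-1-\kappa+\delta}).
\]
Choosing $\delta<1-\theta$ proves \eqref{eq:exp}.

Since $\Wa\le C\TV$ on $\T$, the upper bounds follow from \eqref{eq:exp} and Proposition \ref{prop:u}. Under \eqref{HL}, the same two results give $\E U(Y_t)-\mu(U)\ge t^{-\kappa-o(1)}$. As $U$ is bounded and Lipschitz on $\T$, both lower bounds follow.
\end{proof}

\section{Decreasing temperature: the Euler--Maruyama scheme}\label{sec:euler}

We assume \eqref{Hs} and put $h=\gamma(t/2)+t^{-k}$. The steps in $I$ are at most $h$, and $t^{-k}\le h\le Ct^{-\eta}$. In particular $h\beta^p\to0$ for all $p$, and $\log(1/h)\le C\beta$.

\subsection{Weak error bounds}

Let $r\in I$, let $f$ be Lipschitz with $\|f\|_\infty\le C$, and let $g_s=P_{s,r}f$. The constants below do not depend on the Lipschitz constant of $f$. Set
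\[
\cD_j(s)=\E\sup_{B(\bY_{\us},1/\beta)}|\nabla^jg_s|,\qquad M(s)=\sup_{x\in\T}\frac{\Pb(\bY_{\us}\in B(x,3/\beta))}{\beta^{-d}\mu(x)}.
\]

\begin{lemma}\label{lem:weak}
For $t/2+1\le s\le r-h$ outside the grid,
\[
\frac d{ds}\E g_s(\bY_s)=(s-\us)\,\E\big[(\Sigma:\nabla^2g_s)(\bY_{\us})\big]+O(h)\sum_{j=1}^3\beta^{1-j}\cD_j(s)+O(t^{-\infty}).
\]
In particular this derivative is at most $Ch\sum_j\cD_j(s)+O(t^{-\infty})$ in absolute value.
\end{lemma}

\begin{proof}
Condition on $\bY_{\us}=y$ and let $\zeta$ be the gradient noise of the current step. Write $\bY_s-y=\Delta=\Delta_0+(s-\us)\zeta$, where $\Delta_0$ is independent of $\zeta$. By It\^o's formula, the derivative is the expectation of
\[
(\zeta+R_1)\cdot\nabla g_s(y+\Delta)+R_2:\nabla^2g_s(y+\Delta),
\]
where
\[
R_1=b_{a(\us)}(y)-b_{a(s)}(y+\Delta),\qquad R_2=\frac{S(y)}{\beta(\us)}-\frac{S(y+\Delta)}{\beta(s)}.
\]
We have $|\E\Delta|\le Ch$ and $\|\Delta\|_p+\|\Delta_0\|_p\le C_p\sqrt{h/\beta}$. As $b_a$ and $S$ are $\cC^2$, Taylor's formula gives
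\[
|\E R_j|\le Ch\beta^{1-j},\qquad\|R_j\|_2\le C\beta^{1-j}\sqrt{h/\beta}.
\]
The event $\{|\Delta|+|\Delta_0|>1/\beta\}$ has probability $O(t^{-\infty})$. By Lemma \ref{lem:int} with $\rho^2=h/\beta$, the first three derivatives of $g_s$ are at most $t^C$. So this event contributes $O(t^{-\infty})$ to each remainder below.

Let $D_j=\sup_{B(y,1/\beta)}|\nabla^jg_s|$. Write $\nabla^jg_s(y+\Delta)$ as $\nabla^jg_s(y)$ plus an increment. The term in $R_j$ then has expectation at most $Ch(\beta^{1-j}D_j+\beta^{-j}D_{j+1})$ in absolute value. Finally $\E[\zeta\cdot\nabla g_s(y+\Delta_0)]=0$, so
\[
\E[\zeta\cdot\nabla g_s(y+\Delta)]=(s-\us)\,\Sigma(y):\nabla^2g_s(y)+O\big(h\sqrt{h/\beta}\big)D_3+O(t^{-\infty}).
\]
We conclude because $\sqrt{h/\beta}\le\beta^{-2}$.
\end{proof}

\begin{lemma}\label{lem:sum}
If $\max(t/2+1,r-2T)\le s_0\le r-1/\beta$, then
\[
\int_{s_0}^{r-1/\beta}\sum_{j=1}^3\cD_j(s)\,ds\le C\beta^{d+4}\,\mu|f|\sup_{[s_0,r-1/\beta]}M.
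\]
\end{lemma}

\begin{proof}
We first freeze the temperature by a change of time, a device also used in \cite{WZ}. In the variable $\tau=\int_s^r\beta(r)/\beta(v)\,dv$, for which $|d\tau/ds|\asymp1$, the equation becomes
\[
\partial_\tau g=L_{\beta(r)}g+\Big(1-\frac{\beta(s)}{\beta(r)}\Big)S\nabla U\cdot\nabla g.
\]
The last term is at most $C(T/t)|\nabla g|$ in absolute value. The quantity $J=\int_{s_0}^r\mu|\nabla g_s|ds$ is finite because $f$ is Lipschitz. Duhamel's formula, Fubini's theorem and Proposition \ref{prop:flux} give
\[
J\le C\beta^{d+2}\big(\mu|f|+(T/t)J\big),\qquad\text{hence}\qquad J\le C\beta^{d+2}\mu|f|.
\]
Next, Lemma \ref{lem:int} with $\rho=1/\beta$ gives, for $1\le j\le3$ and $s\le r-1/\beta$,
\[
\sup_{B(y,1/\beta)}|\nabla^jg_s|\le C\beta^{d+3}\int_s^{s+1/\beta}\int_{B(y,3/\beta)}|\nabla g_v(x)|\,dx\,dv.
\]
Take $y=\bY_{\us}$ and integrate. This yields $\cD_j(s)\le C\beta^3M(s)\int_s^{s+1/\beta}\mu|\nabla g_v|dv$, whose integral in $s$ is at most $C\beta^2J\sup M$.
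\end{proof}

\subsection{Domination by the Gibbs measure}

\begin{proposition}\label{prop:dom}
We have $M\le C$ on $[3t/4,t]$.
\end{proposition}

\begin{proof}
Let $s_1\in[t/2+2T,t]$ be a grid point, let $x\in\T$ and let $r=s_1+1/\beta$. Take a smooth $f$ with $\one_{B(x,N/\beta)}\le f\le\one_{B(x,2N/\beta)}$. During a time $1/\beta$ the diffusion moves by at most $C/\beta$ in $L^1$. So for a large constant $N$ we have $g_{s_1}\ge1/2$ on $B(x,3/\beta)$. Also $\mu(f)\le C\beta^{-d}\mu(x)$.

Choose a grid point $s_0\in[s_1-T-1,s_1-T]$. By Lemma \ref{lem:mix}, $g_{s_0}\le C\mu(f)+O(t^{-\infty})$ everywhere. Lemmas \ref{lem:weak} and \ref{lem:sum} give
\[
\tfrac12\Pb(\bY_{s_1}\in B(x,3/\beta))\le\E g_{s_1}(\bY_{s_1})\le C\mu(f)\Big(1+h\beta^{d+4}\sup_{[s_0,s_1]}M\Big)+O(t^{-\infty}).
\]
Since $\mu(x)\ge t^{-C}$ and $h\beta^{d+4}\to0$, we obtain $M(s_1)\le C+\frac12\sup_{[s_0,s_1]}M$. Let $M_j$ be the maximum of $M$ over the grid points of $[t/2+2jT,t]$. Then $M_{j+1}\le C+M_j/2$ and $M_0\le t^C$. Taking $j=\lfloor t/(10T)\rfloor$ ends the proof.
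\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{sec:proofb}

\begin{proof}
Let $f$ be smooth and $1$-Lipschitz with $f(\xs)=0$, and let $g_s=P_{s,t}f$. Choose grid points $s_0\in[t-T-1,t-T]$ and $s_1\in[t-2h,t-h]$.

By Lemma \ref{lem:mix}, $\E g_{s_0}(\bY_{s_0})=\E f(Y_t)+O(t^{-\infty})$. Started from $y$ at time $s_1$, the diffusion and the scheme both end within $O(h)$, in $L^2$, of $y+a(t)\sigma(y)(W_t-W_{s_1})$. So $\E f(\bY_t)=\E g_{s_1}(\bY_{s_1})+O(h)$, and
\begin{equation}\label{eq:tel}
\E f(\bY_t)-\E f(Y_t)=\int_{s_0}^{s_1}\frac d{ds}\E g_s(\bY_s)\,ds+O(h).
\end{equation}
By Lemmas \ref{lem:weak} and \ref{lem:sum} and Proposition \ref{prop:dom}, the part $s\le t-1/\beta$ of the integral is $O(h\beta^{d+4})$.

The function $g$ is bounded, and a synchronous coupling gives $|\nabla g_{t-\tau}|\le C$ for $\tau\le1$. Lemma \ref{lem:int} with $\rho=\sqrt{\tau\wedge1}/\beta$ yields
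\begin{equation}\label{eq:rough}
\|\nabla^jg_{t-\tau}\|_\infty\le C\beta^3(\tau\wedge1)^{-(j-1)/2},\qquad j=1,2,3,\quad0<\tau\le T.
\end{equation}
So the rest of the integral is $O(h\beta^3\log(1/h))=O(h\beta^4)$. Taking the supremum over $f$ proves the first claim. The others follow from part (a) and the triangle inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:nondeg}}\label{sec:nondeg}

On $\T$ we now have $U\asymp|x-\xs|^2$ and $\mathcal Z_\beta\sim(2\pi/\beta)^{d/2}(\det Q)^{-1/2}$. We recall the inequality of Brascamp and Lieb \cite{BL}: a probability density $e^{-\phi}$ on a convex set, with $\nabla^2\phi\ge\varkappa I_d$, has Poincar\'e constant at most $1/\varkappa$. So if $B$ is a small fixed open ball around a non-degenerate local minimum and $g_B=\mu(g\,|\,B)$, then
\begin{equation}\label{eq:BL}
\mu(\one_B|g-g_B|^2)\le C\cE(g).
\end{equation}

\subsection{Shallow wells}

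\begin{proof}[Proof of (a)]
Let $w(x)=1+\beta|x-\xs|^2$, so that $\mu(w^4)\le C$. We claim that
\begin{equation}\label{eq:wP}
\mu(w^2|g-\mu(g)|)\le C\cE(g)^{1/2}.
\end{equation}
It suffices to prove this with $g_B$ in place of $\mu(g)$, where $B$ is centered at $\xs$. On $B$, use \eqref{eq:BL} and the Cauchy--Schwarz inequality. On $F=\T\setminus B$ we have $w\le C\beta$ and $\max_F(H-2U)<0$, and $\mu(F)$ is exponentially small. Moreover $|g_\star-g_B|^2\le C\beta^d\cE(g)$ by \eqref{eq:BL}. So Lemma \ref{lem:poinc} bounds the contribution of $F$, and \eqref{eq:wP} follows.

Let $\varphi_0$ be smooth on $\T$ and equal to $q(x-\xs)/4$ near $\xs$. As $x\to\xs$,
\[
S\nabla U\cdot\nabla\varphi_0=U+o(|x-\xs|^2),\qquad\dv(S\nabla\varphi_0)=d/2+o(1).
\]
Hence $\Psi=U+L_\beta\varphi_0-d/(2\beta)$ satisfies $|\Psi|\le\omega w/\beta$, for a fixed bounded function $\omega$ tending to $0$ at $\xs$. Since $\sup(\omega/w)\to0$, we have $|\Psi|\le o(1/\beta)w^2$ uniformly. The function $\psi=\varphi-\varphi_0$ solves $\cE(\psi,g)=\Cov(\Psi,g)$ for all $g$. Taking $g=\psi$ and using \eqref{eq:wP} twice,
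\[
\cE(\psi)^{1/2}=o(1/\beta),\qquad\mu(w^2|\psi-\mu(\psi)|)=o(1/\beta).
\]
Consider the image of $\beta u_\beta$ under $x\mapsto z=\sqrt\beta(x-\xs)$. By the last bound and dominated convergence, its density converges in $L^1((1+|z|)dz)$ to $\frac14(q-\E q(Z))$ times the density of $Z$. Therefore
\[
\beta\|u_\beta\|\to\tfrac14\E|q(Z)-\E q(Z)|,\qquad\beta^{3/2}\sup_{f\ 1\text{-Lipschitz}}u_\beta(f)\to\tfrac14\cK(S_\star^{-1}).
\]
We conclude by \eqref{eq:exp}, since $\kappa=1$ and $\beta'(t)/\beta\sim1/(t\log t)$.
\end{proof}

\subsection{A dominant well}

\begin{proof}[Proof of (b)]
Let $\ell=H(m)$ and let $B$ be a small ball around $m$ with closure in $\Omega_m$. Set
\[
\mathcal R=\sup_g\frac{(g_B-g_\star)^2}{\cE(g)},\qquad\mathfrak c=\frac\lambda{2\pi}\Big(\frac{\det Q}{|\det\nabla^2V(x^\dagger)|}\Big)^{1/2}e^{-\beta\ell}.
\]
We first show that $\mathcal R\sim1/\mathfrak c$, by adapting the capacity computation of \cite{BEGK}.

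Choose affine coordinates $y=(y_1,y')$ centered at $x^\dagger$, in which $S(x^\dagger)$ becomes the identity and the Hessian becomes $\operatorname{diag}(-\lambda,\lambda_2,\dots,\lambda_d)$. The Jacobian is $\mathcal J=\sqrt{\det S(x^\dagger)}$, and
\begin{equation}\label{eq:cap}
\mathfrak c\sim\frac{\mathcal Je^{-\beta\ell}}{\beta\mathcal Z_\beta}\Big(\frac{\beta\lambda}{2\pi}\Big)^{1/2}\prod_{i\ge2}\Big(\frac{2\pi}{\beta\lambda_i}\Big)^{1/2}.
\end{equation}
Put $q'=\sum_{i\ge2}\lambda_iy_i^2$. Fix a large $N$, a small $\varepsilon$, and then a small $\rho$. On the box $\{|y_1|\le2\rho,\ |y'|\le N\rho\}$, the matrix $S$ lies between $(1\pm\varepsilon)I_d$, the function $U$ is convex in $y'$, and
\[
(1-\varepsilon)q'-(1+\varepsilon)\lambda y_1^2\le2(U-\ell)\le(1+\varepsilon)q'-(1-\varepsilon)\lambda y_1^2.
\]
So $U>\ell$ where $|y'|=N\rho$. In the box, $\{U<\ell\}$ has two components, according to the sign of $y_1$. We orient $y_1$ so that the positive one lies in $\Omega_m$ and the negative one in $\Omega_\star$.

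\medskip
$\bullet$ \textbf{Upper bound on $\mathcal R$.} For $s\in[\rho,2\rho]$ and $|y'|\le\rho/N$,
\[
\big(g(s,y')-g(-s,y')\big)^2\le\Big(\frac{2\pi}{\beta(1-\varepsilon)\lambda}\Big)^{1/2}\int_{-2\rho}^{2\rho}(\partial_1g)^2e^{\beta(1-\varepsilon)\lambda y_1^2/2}dy_1.
\]
Average this with $s$ uniform and $y'$ of density proportional to $e^{-\beta(1+\varepsilon)q'/2}$, and let $g_\pm$ be the resulting means of $g(\pm s,y')$. Jensen's inequality and \eqref{eq:cap} give $(g_+-g_-)^2\le(1+C\varepsilon)\cE(g)/\mathfrak c$ for large $\beta$. The means $g_+$ and $g_-$ are carried by fixed compact subsets of $\Omega_m$ and $\Omega_\star$. So \eqref{eq:chain}, applied inside each of these two components, gives
\[
(g_+-g_B)^2+(g_--g_\star)^2\le Ce^{\beta(\ell-c)}\cE(g).
\]
Hence $\limsup\mathfrak c\mathcal R\le1$.

\medskip
$\bullet$ \textbf{Lower bound on $\mathcal R$.} Let $O=\{|y_1|<\rho,\ |y'|<N\rho\}$. On $\bar O$, let $g$ be the function of $y_1$ that increases from $0$ to $1$ with derivative proportional to $e^{-\beta(1+\varepsilon)\lambda y_1^2/2}$. Near a non-critical point of $\partial\Omega_m$, the set $\{U\le\ell\}$ coincides with $\bar\Omega_m$. Therefore
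\[
F_1=\bar\Omega_m\setminus O\qquad\text{and}\qquad F_0=\{U\le\ell\}\setminus(\bar\Omega_m\cup O)
\]
are disjoint compact sets. They meet $\bar O$ only in the faces $y_1=\rho$ and $y_1=-\rho$ respectively. Outside $O$, set $g=1$ near $F_1$ and $g=0$ near $F_0$. This defines $g$ on a fixed neighborhood of $\{U\le\ell\}$. We multiply it by a fixed cutoff supported there and equal to $1$ near $\{U\le\ell\}$. Then $g_B-g_\star=1$, and $\cE(g)\le(1+C\varepsilon)\mathfrak c+Ce^{-\beta(\ell+c)}$ by \eqref{eq:cap}. Hence $\liminf\mathfrak c\mathcal R\ge1$.

\medskip
$\bullet$ \textbf{Conclusion.} On $\T\setminus B$ we have $\max(H-2U)<\Lambda$. Lemma \ref{lem:poinc} and \eqref{eq:BL} give
\[
\mu\big|g-g_\star-(g_B-g_\star)\one_B\big|\le Ce^{\beta(\Lambda/2-c)}\cE(g)^{1/2}.
\]
Let $\psi$ represent the linear form $g\mapsto g_B-g_\star$ for the scalar product $\cE$, so that $\cE(\psi)=\mathcal R$. The last inequality implies
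\[
\cE\big(Gf-\Cov(f,\one_B)\psi\big)^{1/2}\le C\|f\|_\infty e^{\beta(\Lambda/2-c)}.
\]
By Laplace's method, $\mu(B)\sim(\det Q/\det\nabla^2V(m))^{1/2}e^{-\beta U(m)}$ and $\Cov(U,\one_B)\sim U(m)\mu(B)$. In particular $\mu(B)^2\mathcal R\asymp e^{\beta\Lambda}$. Since $u_\beta(f)=\cE(Gf,GU)$, we obtain
\[
\big\|u_\beta-U(m)\mu(B)^2\mathcal R\,\big(\mu(\cdot\,|\,B)-\mu\big)\big\|=o(e^{\beta\Lambda}).
\]
The distance between $\mu(\cdot\,|\,B)$ and $\mu$ tends to $2$ in $\TV$ and to $|m-\xs|$ in $\Wa$. Moreover $\beta'(t)U(m)\mu(B)^2\mathcal R\sim c_Vt^{-\kappa}$. We conclude by \eqref{eq:exp}.
\end{proof}

\subsection{The leading error of the scheme}

\begin{proof}[Proof of (c)]
Take $k>\eta/(1-\eta)$, so that $h\asymp\gamma(t)$. We keep the notation of Section \ref{sec:proofb} and evaluate \eqref{eq:tel} up to $o(h\sqrt\beta)$. Write $z=\sqrt\beta(x-\xs)$.

\medskip
$\bullet$ \textbf{Contraction near $\xs$.} On a small ball $B_1$ around $\xs$, $\nabla b_{a(s)}$ is close to $-S_\star Q$. By It\^o's formula, for two solutions driven by the same Brownian motion, $e^{cs}q(Y_s-Y_s')$ is a supermartingale until one of them leaves $B_1$.

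On $B_1$ we also have $L_{\beta(s)}q(\cdot-\xs)\le C/\beta-c|x-\xs|^2$. Hence $L_{\beta(s)}e^{c'\beta q(\cdot-\xs)}\le C$ there, for a small $c'>0$. So from a sufficiently small ball $B_0$ around $\xs$, the probability of leaving $B_1$ within time $\sqrt\beta$ is $O(t^{-c})$. Consequently
\begin{equation}\label{eq:contr}
|g_{t-\tau}(x)-g_{t-\tau}(y)|\le Ce^{-c\tau}|x-y|+Ct^{-c},\qquad x,y\in B_0,\quad\tau\le\sqrt\beta.
\end{equation}

\medskip
$\bullet$ \textbf{Negligible terms.} Let $r=t-\sqrt\beta+1/\beta$. By \eqref{eq:contr}, $\mu|g_r-g_r(\xs)|\le Ce^{-c\sqrt\beta}$. Apply Lemmas \ref{lem:weak} and \ref{lem:sum} to this terminal function, together with Proposition \ref{prop:dom}. The part $s\le t-\sqrt\beta$ of \eqref{eq:tel} is then $o(h)$.

For $\tau\le\sqrt\beta$ and $x$ in the ball concentric to $B_0$ of half its radius, apply Lemma \ref{lem:int} with $\rho=\sqrt{(\tau\wedge1)/\beta}/(1+|z|)$. On the cylinder, the spatial oscillation of $g$ is at most $C\rho e^{-c\tau}$. This follows from $|\nabla g|\le C$ if $\tau\le1$, and from \eqref{eq:contr} otherwise. Hence
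\begin{equation}\label{eq:fine}
|\nabla^jg_{t-\tau}(x)|\le Ce^{-c\tau}\Big(\frac{\beta(1+|z|)^2}{\tau\wedge1}\Big)^{(j-1)/2},\qquad j=1,2,3.
\end{equation}
By Proposition \ref{prop:dom}, the variables $\sqrt\beta(\bY_{\us}-\xs)$ have uniform Gaussian tails. In particular $\bY_{\us}$ lies outside a fixed neighborhood of $\xs$ with probability $O(t^{-c})$, and on this event we use \eqref{eq:rough}. So
\[
\cD_j(t-\tau)\le Ce^{-c\tau}\big(\beta/(\tau\wedge1)\big)^{(j-1)/2},\qquad h\le\tau\le\sqrt\beta.
\]
The remainder in Lemma \ref{lem:weak} thus contributes $O(h)(1+\beta^{-1}\log(1/h))=O(h)$. With $\hat g_\tau(z)=\sqrt\beta\,g_{t-\tau}(x)$, we have shown that, uniformly in $f$,
\begin{equation}\label{eq:lead}
\E f(\bY_t)-\E f(Y_t)=\sqrt\beta\int_{t-\sqrt\beta}^{s_1}(s-\us)\,\E\Big[\Sigma(\bY_{\us}):\nabla^2\hat g_{t-s}\big(\sqrt\beta(\bY_{\us}-\xs)\big)\Big]ds+O(h).
\end{equation}

\medskip
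$\bullet$ \textbf{Limit.} Let $t\to\infty$ along a sequence, with $f$ allowed to depend on $t$. The functions $\hat g_0$ are $1$-Lipschitz and vanish at $0$. Along a subsequence they converge locally uniformly to some $\hat f$.

The coefficients of the rescaled diffusion, lifted to $\R^d$, are uniformly Lipschitz. They converge locally uniformly to those of
\[
dZ_\tau=-S_\star QZ_\tau d\tau+\sqrt2\sigma(\xs)dW_\tau,
\]
whose semigroup we denote by $\mathcal O_\tau$ and whose invariant law is $[Z]$. So $\hat g_\tau\to\mathcal O_\tau\hat f$ locally uniformly in $(\tau,z)$. By \eqref{eq:fine} with $j=3$, the Hessians also converge, locally uniformly for $\tau>0$. By Theorem \ref{thm:main}, $\sqrt\beta(\bY_{\us}-\xs)$ converges in law to $Z$, uniformly in $s\in[t-\sqrt\beta,t]$.

Hence the expectation in \eqref{eq:lead}, at $s=t-\tau$, converges to $\E[\Sigma(\xs):\nabla^2\mathcal O_\tau\hat f(Z)]$. It is dominated by $Ce^{-c\tau}(\tau\wedge1)^{-1/2}$, so the convergence holds in $L^1(d\tau)$. As a function of $\tau$, $(s-\us)/\gamma(t)$ is bounded and converges weakly to $1/2$. Therefore
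\[
\frac{\E f(\bY_t)-\E f(Y_t)}{\gamma(t)\sqrt\beta}\longrightarrow\frac12\int_0^\infty\E[\Sigma(\xs):\nabla^2\mathcal O_\tau\hat f(Z)]\,d\tau=\frac12\Cov(\hat f(Z),Z\cdot Q\Theta QZ).
\]
For $\hat f$ with bounded continuous Hessian, the last equality follows from $\nabla^2\mathcal O_\tau\hat f=e^{-\tau QS_\star}(\mathcal O_\tau\nabla^2\hat f)e^{-\tau S_\star Q}$ and Gaussian integration by parts. It extends to Lipschitz $\hat f$ by mollification.

Choosing $f$ nearly optimal for $\Wa([\bY_t],[Y_t])$ gives the upper bound in (c), since $\sqrt\beta/2=1/(\sqrt2a(t))$. Choosing $\hat g_0$ equal, on a fundamental domain, to a fixed smooth compactly supported $1$-Lipschitz function (up to a constant) gives the lower bound.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:int}
Let $\beta$ be large and let $\rho>0$ satisfy $\beta\rho(\rho+|\nabla U(x)|)\le C$, which is the case if $\rho\le1/\beta$. Let $g$ solve $\partial_vg+L_{\tilde\beta(v)}g=0$ on $\mathcal Q=[s,s+\beta\rho^2)\times B(x,2\rho)$, where $\beta/2\le\tilde\beta\le2\beta$ and $|\tilde\beta'|\le1$. With $\bar g_v=\avg_{B(x,2\rho)}g_v$,
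\[
|g_s(x)|\le C\avg_{\mathcal Q}|g|,\qquad\rho^j|\nabla^jg_s(x)|\le C\avg_{\mathcal Q}|g-\bar g|
\]
for $j=1,2$, and also for $j=3$ if $V$ and $\sigma$ are $\cC^3$. The last mean is at most a constant times each of
\[
\avg_{\mathcal Q}|g|,\qquad\rho\avg_{\mathcal Q}|\nabla g|,\qquad\sup_v\osc_{B(x,2\rho)}g_v.
\]
\end{lemma}

\begin{proof}
The function $\hat g(\tau,z)=g_{s+\beta\rho^2\tau}(x+\rho z)$ solves $\partial_\tau\hat g+\hat L\hat g=0$ on $[0,1)\times B(0,2)$, where
\[
\hat L=(\beta/\tilde\beta)\dv_z(S\nabla_z)-\beta\rho\,S\nabla U\cdot\nabla_z.
\]
This operator is uniformly elliptic. Its coefficients in non-divergence form are uniformly bounded and Lipschitz, and so are their first derivatives in $z$ in the $\cC^3$ case.

We use two classical facts on such equations \cite[Chapters IV and VI]{Lie}. On a smaller cylinder $[0,\tau_0]\times B(0,r_0)$, the supremum of a solution is bounded by a constant times its $L^1$ norm on the whole cylinder. On a still smaller one, by the interior Schauder estimates, this supremum bounds the spatial derivatives up to order two, and up to order three in the $\cC^3$ case. This gives the first inequality. It also gives the second with any constant in place of $\bar g$.

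Let $\omega$ be a smooth probability density compactly supported in $B(0,2)$, and let $\phi(\tau)=\int\hat g\,\omega\,dz$. Then $\phi'=-\int(\hat g-\bar g)\hat L^*\omega\,dz$. So $|\phi'|$ and $|\phi-\bar g|$ are at most $C\int|\hat g-\bar g|dz$, and the constant $\phi(0)$ yields the second inequality. The three final bounds are immediate, the middle one by the $L^1$ Poincar\'e inequality on a ball.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AFGG} {\sc Avron, J.~E., Fraas, M., Graf, G.~M., and Grech, P.} Adiabatic theorems for generators of contracting evolutions. {\em Comm. Math. Phys. 314} (2012), 163--191.

\bibitem{B6} {\sc B\'enilan, P., Boccardo, L., Gallou\"et, T., Gariepy, R., Pierre, M., and V\'azquez, J.~L.} An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci. 22} (1995), 241--273.

\bibitem{BEGK} {\sc Bovier, A., Eckhoff, M., Gayrard, V., and Klein, M.} Metastability in reversible diffusion processes I. {\em J. Eur. Math. Soc. 6} (2004), 399--424.

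\bibitem{BP1} {\sc Bras, P., and Pag\`es, G.} Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise. arXiv:2109.11669 (2021).

\bibitem{BP2} {\sc Bras, P., and Pag\`es, G.} Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise II: Total Variation. arXiv:2205.15039 (2022).

\bibitem{BL} {\sc Brascamp, H.~J., and Lieb, E.~H.} On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em J. Funct. Anal. 22} (1976), 366--389.

\bibitem{CHS} {\sc Chiang, T.-S., Hwang, C.-R., and Sheu, S.~J.} Diffusion for global optimization in $\R^n$. {\em SIAM J. Control Optim. 25} (1987), 737--753.

\bibitem{FT} {\sc Fournier, N., and Tardif, C.} On the simulated annealing in $\R^d$. {\em J. Funct. Anal. 281} (2021). arXiv:2003.06360.

\bibitem{GM} {\sc Gelfand, S.~B., and Mitter, S.~K.} Recursive stochastic algorithms for global optimization in $\R^d$. {\em SIAM J. Control Optim. 29} (1991), 999--1018.

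\bibitem{HKS} {\sc Holley, R., Kusuoka, S., and Stroock, D.} Asymptotics of the spectral gap with applications to the theory of simulated annealing. {\em J. Funct. Anal. 83} (1989), 333--347.

\bibitem{Lie} {\sc Lieberman, G.~M.} {\em Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{Miclo} {\sc Miclo, L.} Recuit simul\'e sur $\R^n$. \'Etude de l'\'evolution de l'\'energie libre. {\em Ann. Inst. H. Poincar\'e Probab. Statist. 28} (1992), 235--266.

\bibitem{PP} {\sc Pag\`es, G., and Panloup, F.} Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. arXiv:2012.14310 (2020).

\bibitem{SC} {\sc Sivak, D.~A., and Crooks, G.~E.} Thermodynamic metrics and optimal paths. {\em Phys. Rev. Lett. 108} (2012), 190602.

\bibitem{Stein} {\sc Stein, E.~M.} {\em Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

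\bibitem{TT} {\sc Talay, D., and Tubaro, L.} Expansion of the global error for numerical schemes solving stochastic differential equations. {\em Stochastic Anal. Appl. 8} (1990), 483--509.

\bibitem{TZ} {\sc Tang, W., and Zhou, X.~Y.} Simulated annealing from continuum to discretization: a convergence analysis via the Eyring--Kramers law. arXiv:2102.02339 (2021).

\bibitem{VZT} {\sc Vollmer, S.~J., Zygalakis, K.~C., and Teh, Y.~W.} Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. {\em J. Mach. Learn. Res. 17} (2016).

\bibitem{WZ} {\sc Wang, Y., and Zhu, L.} Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186 (2026).

\end{thebibliography}
\end{document}
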